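\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\II}{II}

\title{The Hausdorff Moment Problem with Many Hidden Variables,\\ with Application to Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden state $U$ sets the bias of a coin, and an observer sees $m$ tosses of that coin. If $U$ takes $k$ values, identifying the source requires in general about $2k$ tosses per sample and $\exp(\Omega(k))$ samples. When $U$ consists of $\ell$ hidden variables, these costs are exponential and doubly exponential in $\ell$.

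We show that for typical sources the number of hidden states can be replaced by the number of parameters. Suppose that the bias is a product of local factors, and that the law of $U$ belongs to an $(r-1)$-dimensional analytic family that is closed under reweighting by such products. This includes Markov random fields on arbitrary graphs, with any number of hidden layers. We prove that $m=2r+1$ tosses determine almost every source, globally and together with its hidden structure. This is less than twice the number of parameters, and is the number of parameters plus two when the bias and the prior have the same factors. For log-linear models with Boolean features, all but a small fraction of sources can be recovered to accuracy $\eps$ from $\exp(\poly(r))/\eps^2$ such samples. Previous results with $m$ linear in the number of parameters required independent hidden variables and gave only local identifiability.
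\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
In the $k$-coin problem, a hidden state $u$ is drawn with probability $w_u$, and a coin of bias $\alpha_u$ is tossed $m$ times. The statistics of the tosses are equivalent to the moments
\begin{equation}\label{eq:moments}
\mu_s=\sum_u w_u\alpha_u^s,\qquad 0\le s\le m.
\end{equation}
Gordon, Mazaheri, Rabani and Schulman~\cite{GMRS} showed that Prony's method recovers a source with $k$ states from $m=2k$ tosses and $w_{\min}^{-2}\zeta^{-O(k)}$ samples, where $\zeta\le 1/(k-1)$ is the least gap between biases. They presented this as a step toward source identification in causal models, where there may be several hidden variables and where the dependence on $k$ is the central concern.

With $\ell$ binary hidden variables we have $k=2^\ell$, so their method needs exponentially many tosses and doubly exponentially many samples. For unstructured sources these costs are unavoidable~\cite{RSS}. A graphical model, however, has few parameters. For example, let $U\in\{0,1\}^\ell$ follow an Ising model on a graph $\mathcal G$, and let each hidden variable scale the chance of heads:
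\begin{equation}\label{eq:ising}
\Pr(U=u)\ \propto\ \exp\Big(\sum_j x_ju_j+\sum_{ij\in \mathcal G}J_{ij}u_iu_j\Big),
\qquad \alpha_u=\exp\Big(y_0+\sum_j y_ju_j\Big).
\end{equation}
If $\mathcal G$ is sparse, this source has $2^\ell$ atoms and $O(\ell)$ parameters. We ask whether $O(\ell)$ tosses determine it, whether they determine $\mathcal G$, and whether a singly exponential sample suffices. For typical parameters the answer to all three questions is yes.

\paragraph{The method.}
With so few moments every available Hankel matrix is nonsingular, so Prony's method has no kernel to work with. We study instead the manifold $Y$ of moment vectors of the model, in three steps.

(a) Changing a field $x_j$ moves the moments in some direction $v(s)$, and changing $y_j$ moves them in the direction $s\,v(s)$. It follows that the span $V$ of these vectors $v$ is isotropic for certain skew forms that are defined from the curvature of $Y$ alone.

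(b) Under strong fields, the relevant linear algebra converges to that of the $r$-coin problem, whatever the hidden structure. There it can be done explicitly, and it shows that $V$ is the only isotropic subspace of its dimension.

(c) Any two parametrizations of $Y$ must therefore share $V$. This forces them to differ by a relabeling of the hidden states.

The argument uses only two derivatives and determinants of order $O(r)$. This is why it can be made quantitative with a singly exponential loss.

\paragraph{Prior work on structured coin mixtures.}
Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS} studied~\eqref{eq:ising} with no edges, under the name \emph{product of experts}. They proved that $4\ell+1$ tosses give local identifiability almost everywhere, meaning that finitely many sources fit the moments. For dependent hidden variables we know of no earlier bound better than the classical $2k-1$~\cite{Blischke}. Fan and Li~\cite{FL} removed the separation assumption from Prony's method, with the same dependence on the number of atoms.

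\paragraph{Our result.}
Let $r-1$ be the dimension of the family of priors, and let $b\le r$ be the number of parameters of the bias. The model has $r+b-1$ parameters, and at least that many tosses are necessary.

Theorem~\ref{thm:main} shows that \textbf{\boldmath $2r+1$ tosses identify almost every source}. The identification is global, and it holds even against competitors with a different hidden structure of no larger dimensions. When $b=r$ the bound is within two of the parameter count.

Theorem~\ref{thm:stable} and Corollary~\ref{cor:learn} concern log-linear models with Boolean features and bounded parameters. With the same number of tosses, they give \textbf{\boldmath sample complexity $\exp(\poly(r))/\eps^2$} for all but a small fraction of sources. Exponential dependence on $r$ cannot be avoided in any such model (Lemma~\ref{lem:lower}).

The results have three limitations. The exceptional set is not explicit, although some exceptional set is necessary (Section~\ref{sec:mrf}). The runtime after sampling is singly exponential rather than polynomial. Finally, we do not know whether $2r$ tosses always suffice.

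\paragraph{Related work.}
For observables that are not identically distributed, identifiability is usually derived from Kruskal's theorem~\cite{AMR,GJMRS,OV}. For identical tosses that route again needs $m=\Omega(k)$. The dimension of models with independent hidden units was studied in~\cite{CMS,MM}. Mont\'ufar and Morton~\cite{MM} compare such models with mixtures, in the spirit of our step (b). Second-order tangency is a standard tool for the identifiability of secant varieties~\cite{CC}. The embedding theorems of Takens~\cite{Takens} and Sontag~\cite{Sontag} give bounds of a similar shape to ours, but they need generic measurements, whereas here the measurements are fixed.

We borrow two further ideas. That the radicals of a pencil of skew forms span a canonical isotropic subspace is familiar from bi-Hamiltonian geometry~\cite{Bolsinov,GZ}. Lemma~\ref{lem:sard} is an elementary case of Yomdin's quantitative Sard theorem~\cite{Yomdin}.

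\section{Hidden Structures and other Definitions}\label{sec:def}

We identify a hidden state with the vector of features on which the bias depends.

\begin{definition}[Structure]
A \emph{structure} $\cS$ consists of a finite set $A\subset\{1\}\times\R^{b-1}$ that spans $\R^b$, where $b\ge2$, and a real-analytic map $w^0:D\to(0,\infty)^A$. Here $D$ is a connected open subset of a Euclidean space, possibly a point. A \emph{parameter} is a triple $\theta=(J,x,y)\in D\times\R^b\times\R^b$. It defines weights and biases
\[
w_u=w^0_u(J)\,e^{\ip ux},\qquad \alpha_u=e^{\ip uy}\qquad(u\in A),
\]
and hence moments $\mu_s(\theta)$ by~\eqref{eq:moments}. Let $r$ be the largest rank of the Jacobian of $(J,x)\mapsto w$. We say that $\cS$ has \emph{type} $(r,b)$.
\end{definition}

Thus $b\le r\le b+\dim D$, while the number of states $k=|A|$ is unrestricted. A parameter is a \emph{source} if $\sum_uw_u=1$ and all $\alpha_u\le1$. Since $x_1$ only rescales the weights, it is convenient and harmless to work with all parameters. The $k$-coin model is the case in which $A$ is a basis, so that $r=b=k$.

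\begin{definition}[Boolean structure]
A structure is \emph{Boolean} if $A\subseteq\{0,1\}^b$, $D=\R^{r-b}$, and $w^0_u(J)=e^{\ip{\psi(u)}J}$, where $\psi(u)\in\{0,1\}^{r-b}$ and the vectors $(u,\psi(u))$ span $\R^r$. Let $L\subseteq\R^A$ be the linear space of all vectors $\log w$, and $L_0\subseteq L$ that of all vectors $\log\alpha$.

An \emph{isomorphism} between Boolean structures $\cS,\cS'$ is a bijection $\pi:A'\to A$ such that composition with $\pi$ maps $L$ onto $L'$ and $L_0$ onto $L_0'$. We write $\theta^\pi$ for the parameter of $\cS'$ with $w'_u=w_{\pi(u)}$ and $\alpha'_u=\alpha_{\pi(u)}$.
\end{definition}

The map $\theta\mapsto\theta^\pi$ is linear and preserves all moments. An isomorphism is the restriction of a linear map of $\R^b$, so there are at most $2^{b^2}$ of them.

\begin{definition}[Moment maps]
For a given type $(r,b)$, put $m=2r+1$ and $n=r+b$. Let
\[
\Phi(\theta)=(\mu_0,\dots,\mu_m),\qquad F(\theta)=(\mu_0,\dots,\mu_{n-1}).
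\]
A parameter is \emph{regular} if $dF$ has rank $n$ there. Primes denote the same objects for a competing structure $\cS'$, with the same $m$ and $n$.
\end{definition}

\begin{definition}[Moderate quantities]
Given $B\ge1$ and $0<\eta<1/2$, a quantity is \emph{moderate} if its magnitude is at most $\exp(\poly(r,B,\log(1/\eta)))$, for an absolute polynomial. A positive quantity is \emph{appreciable} if its reciprocal is moderate. We write $O_*(\gamma)$ for a quantity of norm at most a moderate multiple of $\gamma$.
\end{definition}

Norms are Euclidean, and $\Ball(\theta,\rho)$ is a complex ball. We regard $v\in\R^{m+1}$ as a function of $s\in\{0,\dots,m\}$, and write $sv$ for the function $s\mapsto s\,v(s)$.

\section{Properties of the Moment Manifold}\label{sec:manifold}

Fix a parameter $\theta$. Let $E\subseteq\R^A$ be the image of the differential of $(J,x)\mapsto w$. For a vector $C=(C_u(s))_{u\in A}$ of polynomials in $s$, and for $\xi\in\R^b$, put
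\[
(\ev C)(s)=\sum_uC_u(s)\,\alpha_u^s,\qquad (\xi C)_u=\ip u\xi\,C_u.
\]
Let $E_0=\{\xi w:\xi\in\R^b\}$. This is a $b$-dimensional subspace of $E$.

The directional derivatives of $(w_u\alpha_u^s)_u$ with respect to $\theta$ are exactly the vectors $(C_u(s)\alpha_u^s)_u$ with $C\in E+sE_0$. So the image of $d\Phi$ is $T=\ev(E+sE_0)$. In particular, with $v_\xi=\ev(\xi w)$,
\begin{equation}\label{eq:shift}
d\Phi(0,\xi,0)=v_\xi,\qquad d\Phi(0,0,\xi)=s\,v_\xi.
\end{equation}
Let $V=\{v_\xi:\xi\in\R^b\}$.

Suppose that $\theta$ is regular. Since $\dim T\le r+b$ everywhere, $\Phi$ has constant rank $n$ near $\theta$. It is therefore locally a submersion onto an $n$-dimensional analytic manifold $Y\subset\R^{m+1}$, and $\ev$ is injective on $E+sE_0$.

For $p\perp T$, let $\II_p$ be the second fundamental form of $Y$. This is the symmetric form on $T$ given by $\II_p(d\Phi\,\sigma,d\Phi\,\varsigma)=\ip p{d^2\Phi(\sigma,\varsigma)}$. It does not depend on the parametrization of $Y$. Neither do
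\[
W=\{v\in T: sv\in T\}\qquad\text{and}\qquad
\omega_p(v,v')=\II_p(v,sv')-\II_p(sv,v').
\]
Each $\omega_p$ is a skew form on $W$. To compute with it, let
\[
\cK=\{R\in E+sE+s^2E_0:\ \ev R=0\},\qquad \Lambda_p(\xi,R)=\ip p{\ev(\xi R)}.
\]

\begin{lemma}\label{lem:pairing}
At a regular parameter, $V$ is a $b$-dimensional subspace of $W$. There is a linear map $v\mapsto R_v$ from $W$ onto $\cK$, with kernel $V$, such that $\omega_p(v_\xi,v)=\Lambda_p(\xi,R_v)$ for all $p\perp T$. In particular, every $\omega_p$ vanishes on $V\times V$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:shift} and the injectivity of $\ev$. For $v\in W$, write $v=\ev C$ and $sv=\ev C^+$ with $C,C^+\in E+sE_0$. Set $R_v=C^+-sC\in\cK$. This vanishes exactly when $C\in E_0$. A given element $e+se'+s^2e_0$ of $\cK$ is obtained from $C=-e'-se_0$ and $C^+=e$.

The derivative of $v_\xi$ in a direction corresponding to $C$ is $\ev(\xi C)$. Hence
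\[
\II_p(v_\xi,sv)=\ip p{\ev(\xi C^+)},\qquad \II_p(sv_\xi,v)=\ip p{s\ev(\xi C)}.
\]
Subtracting gives the formula.
\end{proof}

\begin{definition}[Nondegeneracy]\label{def:nondeg}
A parameter is \emph{nondegenerate} if the following hold.
\begin{enumerate}
\item It is regular.
\item The map $\ev$ takes $E+sE+s^2E_0$ onto $\R^{m+1}$. Thus $\dim\cK=(2r+b)-(2r+2)=b-2$.
\item For each $z\in\{-1,\dots,-b\}$, the space $\ev(E+sE)$ and the vector $(z^s)_s$ span a hyperplane. If $p_z$ is its normal, then $\Lambda_{p_z}$ has rank $b-2$ on $\R^b\times\cK$.
\item The planes $N_z=\{\xi:\Lambda_{p_z}(\xi,\cK)=0\}$ together span $\R^b$.
\end{enumerate}
\end{definition}

These conditions have a polynomial certificate. Fix a basis of $E$ that extends a basis of $E_0$. At a nondegenerate parameter, choose a nonzero maximal minor in each of the $O(b)$ matrices occurring in the definition. Cramer's rule, with denominators cleared, successively gives a basis of $\cK$, the normals $p_z$, and bases of the $N_z$. Let $\Delta$ be the product of the chosen minors. It is an integer polynomial in the entries of the matrices of $R\mapsto\ev R$ and $R\mapsto\ev(\xi R)$, for $\xi$ in the standard basis. Every parameter at which $\Delta\ne0$ is nondegenerate. The construction nests determinants of order $O(r)$ to a bounded depth, so $\Delta$ has degree $\poly(r)$ and the absolute values of its coefficients sum to at most $\exp(\poly(r))$.

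\begin{lemma}\label{lem:nondeg}
In every structure, the nondegenerate parameters form an open set of full measure.
\end{lemma}

\begin{proof}
The conditions are open, because they say that certain matrices have full rank, and the kernels of such matrices vary continuously. Changing $x$ multiplies $E$ and $E_0$ coordinatewise by $(e^{\ip ux})_u$. So $\dim E$ depends only on $J$, and it equals $r$ for almost every $J$. Fix such a $J$. The certificate is analytic in $(x,y)$, so it suffices to find one nondegenerate pair $(x,y)$.

Choose $y$ so that the $\alpha_u$ are distinct. Choose $x^0$ so that the numbers $\ip u{x^0}$ are distinct, and list $A$ in decreasing order of these numbers. The \emph{leading position} of a nonzero vector in $\R^A$ is its first nonzero coordinate. The vectors of $E_0$ have $b$ leading positions, which we call $u_1,\dots,u_b$. The vectors of $E$ have $r-b$ further ones, $u_{b+1},\dots,u_r$. The points $u_1,\dots,u_b$ are a basis of $\R^b$, so we can use $\xi^i=\ip{u_i}\xi$, $i\le b$, as coordinates for $\xi$.

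Take a basis $e_1,\dots,e_r$ of $E$ at $x=0$, such that $e_i$ has leading position $u_i$ and $e_1,\dots,e_b\in E_0$. Transport it to $x=tx^0$ and rescale each leading entry to $1$. As $t\to\infty$, $e_i$ tends to the unit vector at $u_i$. With $a_i=\alpha_{u_i}$, this gives
\[
\ev(s^je_i)\to s^ja_i^s,\qquad \ev(\xi s^je_i)\to\ip{u_i}\xi\,s^ja_i^s.
\]
By openness it is enough to verify the four conditions for these limits.

Conditions 1 and 2, and the first part of condition 3, hold because confluent Vandermonde matrices with distinct nonzero nodes have full rank. Let $q(X)=\prod_{i\le r}(X-a_i)$ be the Prony polynomial of the nodes, and identify $p$ with $\sum_sp_sX^s$. The orthogonal complement of $\ev(E+sE)$ is spanned by $q^2$ and $Xq^2$, and $p_z=(X-z)q^2$.

Write $R=\sum_iR_i(s)e_i$, and let $c_i$ be the coefficient of $s^2$ in $R_i$. Then $c_i=0$ for $i>b$. Put $\lambda_i=2c_ia_i^2q'(a_i)^2$. If $p=hq^2$ with $\deg h\le1$, then $p$ has a double root at $a_i$, so
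\[
\sum_sp_sR_i(s)a_i^s=c_ia_i^2p''(a_i)=h(a_i)\lambda_i.
\]
It follows that $R\mapsto\lambda$ identifies $\cK$ with $\{\lambda\in\R^b:\sum\lambda_i=\sum a_i\lambda_i=0\}$, and that
\[
\Lambda_{p_z}(\xi,R)=\sum_{i\le b}\xi^i(a_i-z)\lambda_i.
\]
Since $a_i-z>0$, this pairing has rank $b-2$. Its left kernel $N_z$ is spanned by $(1)_{i\le b}$ and $(1/(a_i-z))_{i\le b}$. As $z$ takes its $b$ values, the latter vectors form a Cauchy matrix, which is nonsingular.
\end{proof}

\begin{lemma}\label{lem:unique}
At a nondegenerate parameter, $V$ is the only $b$-dimensional subspace of $W$ on which all the forms $\omega_p$ vanish.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pairing}, $\dim W=2b-2$. In a basis of $W$ that extends a basis of $V$, the form $\omega_{p_z}$ has the matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}0&\Lambda_{p_z}\\-\Lambda_{p_z}^{\mathsf T}&*\end{pmatrix}.
\end{equation}
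It has rank $2b-4$, and its radical is the plane $\{v_\xi:\xi\in N_z\}$. So its isotropic subspaces have dimension at most $2+(b-2)=b$. Adding the radical to an isotropic subspace leaves it isotropic, so every isotropic subspace of dimension $b$ contains the radical. By condition 4, the radicals span $V$.
\end{proof}

\section{The Empirical Moments}\label{sec:empirical}

A \emph{snapshot} is a sequence of $m$ tosses made with one draw of the hidden state. Let $\tilde\mu_s$ be the fraction of snapshots whose first $s$ tosses are all heads. Hoeffding's inequality gives the following.

\begin{lemma}\label{lem:hoeffding}
With $O(\gamma^{-2}\log(m/\delta))$ snapshots, $\max_s|\tilde\mu_s-\mu_s|\le\gamma$ with probability at least $1-\delta$.
\end{lemma}

For a Boolean structure, let $Q_0$ be the set of sources for which $x_2,\dots,x_b$ and the entries of $J$ lie in $[-B,B]$, and $y\in[-B,0]^b$. The coordinate $x_1$ is determined by normalization, so we regard $Q_0$ as a box of dimension $r+b-1$.

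The next lemma extends the moment-matching lower bound of~\cite{RSS}. It shows that every structure has, everywhere in its parameter space, pairs of sources that take $\exp(\Omega(r))$ snapshots to tell apart.

\begin{lemma}\label{lem:lower}
Every sphere in $Q_0$ has two antipodal points whose snapshot distributions are within $2m\,e^{-r/4}$ in total variation. \emph{Proof in Appendix~\ref{app:proofs}.}
\end{lemma}

\section{Identifying the Source}\label{sec:main}

We begin with exact statistics.

\begin{theorem}\label{thm:main}
Let $\cS$ and $\cS'$ be structures of types $(r,b)$ and $(r',b')$, with $r'\le r$ and $b'\le b$. They may be equal. For almost every parameter $\theta$ of $\cS$ the following holds. If $\theta'$ is any parameter of $\cS'$ such that
\[
\mu'_s(\theta')=\mu_s(\theta)\qquad\text{for }s=0,1,\dots,2r+1,
\]
then $(r',b')=(r,b)$, and there is an invertible linear map $\pi$ with $\pi(A')=A$ such that
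\[
w'_u=w_{\pi(u)},\qquad\alpha'_u=\alpha_{\pi(u)}\qquad\text{for all }u\in A'.
\]
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{The two manifolds coincide locally.} Near a regular parameter, $\Phi=(F,H\circ F)$ for an analytic function $H$ on a ball in $\R^n$. The same holds for $\Phi'$, whose rank is everywhere at most $r'+b'\le n$. Countably many functions $H$ and $H'$ account for all regular parameters.

Remove from $\R^n$ the critical values of $F'$. Remove also every point at which some $H$ and some $H'$ agree without agreeing in a neighborhood. By Sard's theorem and analyticity, the removed set is null. So is its preimage among the regular parameters of $\cS$. By Lemma~\ref{lem:nondeg}, we may assume that $\theta$ is nondegenerate and that $F(\theta)$ was not removed.

If $\Phi'(\theta')=\Phi(\theta)$, then $\theta'$ is regular, which forces $(r',b')=(r,b)$. Moreover, $\Phi$ and $\Phi'$ are submersions from neighborhoods of $\theta$ and $\theta'$ onto one manifold $Y$. We take the first neighborhood to consist of nondegenerate parameters and the second of regular ones.

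\item \emph{The spaces $V$ and $V'$ coincide.} The space $W$ and the forms $\omega_p$ depend only on $Y$. By Lemma~\ref{lem:pairing} applied to $\cS'$, the space $V'\subseteq W$ has dimension $b$ and is isotropic for every $\omega_p$. By Lemma~\ref{lem:unique}, $V'=V$ at every point of $Y$.

\item \emph{The change of parameters is affine.} Hold $J$ and $J'$ at their given values. By~\eqref{eq:shift}, the maps $\Phi(J,\cdot,\cdot)$ and $\Phi'(J',\cdot,\cdot)$ parametrize $2b$-dimensional integral manifolds of the same smooth rank-$2b$ distribution $V+sV$ on $Y$. They pass through a common point, so they coincide near it. Hence there is a local diffeomorphism $(x,y)\mapsto(x',y')$ with $\Phi(J,x,y)=\Phi'(J',x',y')$.

Define the invertible matrix $M=M(x,y)$ by $v_\xi=v'_{M\xi}$. Then also $sv_\xi=sv'_{M\xi}$, so~\eqref{eq:shift} gives
\begin{equation}\label{eq:rigid}
\frac{\partial x'}{\partial y}=\frac{\partial y'}{\partial x}=0,\qquad
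\frac{\partial x'}{\partial x}=\frac{\partial y'}{\partial y}=M.
\end{equation}
Thus $M$ is a function of $x$ alone and also of $y$ alone, so it is constant. Therefore $x'=Mx+x^*$ and $y'=My+y^*$ for constant vectors $x^*,y^*$.

\item \emph{The hidden states match.} For $s=0,1$ and all $(x,y)$ in an open set,
\[
\sum_{u\in A}w^0_u(J)\,e^{\ip u{x+sy}}
=\sum_{u\in A'}w'^{\,0}_u(J')\,e^{\ip u{x^*+sy^*}}\,e^{\ip{M^{\mathsf T}u}{x+sy}}.
\]
Distinct exponentials are linearly independent. So the case $s=0$ shows that $\pi=M^{\mathsf T}$ maps $A'$ onto $A$ and that $w'_u=w_{\pi(u)}$. The case $s=1$ shows that $w'_u\alpha'_u=w_{\pi(u)}\alpha_{\pi(u)}$.\qedhere
\end{enumerate}
\end{proof}

The conclusion is unaffected by rescaling all weights, so it also holds for almost every source. It holds simultaneously for any countable collection of competing structures. Conversely, since $F$ is almost everywhere a submersion, $\mu_{n-1}$ can be varied while the lower moments stay fixed. So fewer than $r+b-1$ tosses do not suffice.

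The next theorem is the robust version. Its auxiliary lemmas are proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:stable}
Let $\cS,\cS'$ be Boolean structures of type $(r,b)$, and let $Q=[-B,B]^{n}$. There is a number $\Gamma\le\exp(\poly(r,B,\log(1/\eta)))$ such that all but an $\eta$ fraction of $\theta\in Q$ have the following property. For every $\theta'\in Q$ with $\|\Phi'(\theta')-\Phi(\theta)\|\le1/\Gamma$, there is an isomorphism $\pi$ with
\[
\|\theta'-\theta^\pi\|\le\Gamma\,\|\Phi'(\theta')-\Phi(\theta)\|.
\]
\end{theorem}

\begin{proof}
The maps $\Phi,\Phi',\Delta$ and their first two derivatives are moderate on the complex $1$-neighborhood of $Q$. We choose a fixed number of appreciable constants below $1$, each in terms of the preceding ones.
\begin{enumerate}
\item By Corollary~\ref{cor:delta}, there is an appreciable $\tau$ such that $G=\{\theta\in Q:|\Delta(\theta)|\ge\tau\}$ omits at most an $\eta/3$ fraction of $Q$.

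\item Discard every $\theta\in G$ for which some $\theta'\in Q$ satisfies both $\|F'(\theta')-F(\theta)\|\le\kappa^2$ and $\sigma_{\min}(dF'(\theta'))\le\kappa$. By Lemma~\ref{lem:sard}, for an appreciable $\kappa$ this removes at most an $\eta/3$ fraction of $Q$.

\item By the inverse function theorem (Theorem~\ref{thm:ift}), there are appreciable $\rho_1,\rho_2$ with the following property. If $\theta'_0\in Q$ and $\sigma_{\min}(dF'(\theta'_0))>\kappa$, then $F'$ has a $(2/\kappa)$-Lipschitz inverse on $\Ball(\theta'_0,\rho_1)$, and the image of $\Ball(\theta'_0,\rho_1/2)$ contains $\Ball(F'(\theta'_0),\rho_2)$. Choose an appreciable $\rho\le\rho_1$ so that, for $\theta_0\in G$, we have $|\Delta|\ge\tau/2$ and $\|F-F(\theta_0)\|<\rho_2/2$ on $\Ball(\theta_0,\rho)$.

Call a pair $(\theta,\theta')\in G\times Q$ \emph{close} if $\sigma_{\min}(dF'(\theta'))>\kappa$ and $\|F'(\theta')-F(\theta)\|\le\rho_2/2$. Take a $(\rho/16)$-net of moderate size in the set of close pairs. Each pair $(\theta_0,\theta'_0)$ of the net gives a holomorphic map
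\[
g:\Ball(\theta_0,\rho)\to\Ball(\theta'_0,\rho_1/2),\qquad F'\circ g=F.
\]
It takes real points to real points, by uniqueness of the local inverse. Put $h_g=\Phi'\circ g-\Phi$.

\item Suppose that $\|h_g\|\le\gamma_1$ on the real ball of radius $\rho/16$ about $\theta_0$. By Lemma~\ref{lem:small}(a), $h_g=O_*(\gamma_1^c)$ on $\Ball(\theta_0,\rho/64)$. If $\gamma_1$ is a sufficiently small appreciable number, Lemma~\ref{lem:round} gives an isomorphism $\pi$ such that $\|g(\theta)-\theta^\pi\|<\rho_1/2$ for real $\theta$ near $\theta_0$. Both points lie in $\Ball(\theta'_0,\rho_1)$ and have the same image under $F'$, so they are equal. By analytic continuation, $g(\theta)=\theta^\pi$ on the whole ball. Call such a map $g$ \emph{exact}.

\item If $g$ is not exact, then $\|h_g\|>\gamma_1$ somewhere on that real ball. Apply Lemma~\ref{lem:small}(b) to a coordinate of $h_g$. Since the net has moderate size, there is an appreciable $\gamma_2$ such that the subsets $\{\|h_g\|\le\gamma_2\}$ of these real balls, over all inexact $g$, have total volume at most $\eta/3$. Discard them. Note that $Q$ has volume at least $1$.

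\item Let $\theta\in G$ be a point that was not discarded. Suppose that $\gamma=\|\Phi'(\theta')-\Phi(\theta)\|$ is below a sufficiently small appreciable number. By step 2 the pair $(\theta,\theta')$ is close. Let $g$ be the map of a net pair within distance $\rho/16$ of it. Then $\|g(\theta)-\theta'\|\le2\gamma/\kappa$, and so $h_g(\theta)=O_*(\gamma)$, which is at most $\gamma_2$. By step 5, $g$ is exact. Hence $\|\theta^\pi-\theta'\|\le2\gamma/\kappa$.\qedhere
\end{enumerate}
\end{proof}

Algorithm~\ref{alg} turns this inequality into an estimator. It takes a finite list $\cL$ of Boolean structures of type $(r,b)$, one of which generated the data. The constant $C_0$ is moderate, and is chosen so that each moment varies by at most $C_02^{-i}$ on a box obtained from $Q_0$ by $i$ rounds of bisection.

\begin{algorithm}
\caption{\textsc{IdentifyStructuredSource}$(\cL,\tilde\mu,I)$}\label{alg}
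\begin{algorithmic}[1]
\State Start with one copy of the box $Q_0$ for each structure in $\cL$
\For{$i=1,\dots,I$}
\State Bisect every remaining box in every coordinate
\State Discard each box whose center $\theta'$ has $\max_s|\mu'_s(\theta')-\tilde\mu_s|>(C_0+1)2^{-i}$
\EndFor
\State Output the structure and the center $\tilde\theta$ of any remaining box
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:learn}
There is a number $\Gamma_1\le\exp(\poly(r,B,\log(|\cL|/\eta)))$ such that the following holds for each $\cS\in\cL$ and all but an $\eta$ fraction of its sources $\theta\in Q_0$. For all $\eps,\delta\in(0,1/2)$, given $\Gamma_1\eps^{-2}\log(1/\delta)$ snapshots of $2r+1$ tosses, Algorithm~\ref{alg} outputs with probability at least $1-\delta$ a parameter $\tilde\theta$ such that $\|\tilde\theta-\theta^\pi\|\le\eps$ for some isomorphism $\pi$. After sampling it uses $\Gamma_1\log(1/\eps)$ arithmetic operations and evaluations of $\exp$.
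\end{corollary}

\begin{proof}
In this proof, ``moderate'' refers to $\eta/|\cL|$ in place of $\eta$. A source in $Q_0$ has $|x_1|\le2rB$. Adding $t\in[0,1]$ to $x_1$ sweeps out an appreciable fraction of the cube of half-width $2rB+1$. Apply Theorem~\ref{thm:stable} on that cube, to each $\cS'\in\cL$, with a suitably small appreciable exceptional fraction. By Fubini's theorem, all but an $\eta$ fraction of $Q_0$ have a translate that is exceptional for no $\cS'$. Translating a competing source by the same $t$ multiplies the difference of moments by $e^t\le e$. So the conclusion of the theorem holds for these sources, with a moderate constant.

Suppose that the sampling error is at most $2^{-I}$. Then a box containing $\theta$ is never discarded, and every center that survives round $i$ has moments within $(C_0+2)2^{-i}$ of the true ones. Once $2^{-i}$ is below an appreciable threshold, every such center is within $O_*(2^{-i})$ of one of at most $|\cL|2^{b^2}$ points $\theta^\pi$. So the number of boxes is moderate in every round. Take $2^I$ to be a moderate multiple of $1/\eps$, and apply Lemma~\ref{lem:hoeffding}.
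\end{proof}

\section{Implications for Markov Random Fields}\label{sec:mrf}

The model~\eqref{eq:ising} is a Boolean structure with $A=\{1\}\times\{0,1\}^\ell$. If $\mathcal G$ has $t$ edges, then $b=\ell+1$ and $r=\ell+t+1$.

\begin{corollary}
For almost every source of the form~\eqref{eq:ising}, the statistics of $2(\ell+t)+3$ tosses determine the graph, the law of $U$ and the biases, among all such models with at most $t$ edges, up to permuting and complementing the hidden variables. For all but an $\eta$ fraction of sources in $Q_0$, the graph and the parameters can be recovered to accuracy $\eps$, with probability $0.99$, from $\exp(\poly(\ell,B,\log(1/\eta)))/\eps^2$ snapshots.
\end{corollary}

\begin{proof}
There are at most $2^{\ell^2}$ graphs. The affine symmetries of the cube permute and complement coordinates, so they permute the couplings $J_{ij}$ up to sign. Almost surely all couplings on edges are nonzero. Apply Theorem~\ref{thm:main}, and Corollary~\ref{cor:learn} with the list of all graphs with $t$ edges.
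\end{proof}

Several other models are covered in the same way.

(i) Let $U$ be a positive Markov random field over any finite alphabets, and let the bias be a product of factors over the same cliques. Take as features the constant and a maximal independent set of indicators of clique configurations. Then $b=r$, so a model with $d$ parameters is identified by $d+2$ tosses, and Corollary~\ref{cor:learn} applies. Hidden Markov chains, hidden trees and independent experts are special cases.

(ii) There may be further hidden variables that do not affect the coin, as in a deep Boltzmann machine. Summing them out gives an analytic map $w^0$, so Theorem~\ref{thm:main} identifies the biases and the joint law of the variables that do affect the coin.

(iii) In the undirected model $\Pr(U=u,X=z)\propto w_u\alpha_u^{z_1+\dots+z_m}$, the probability of $s$ heads is proportional to $\binom ms\mu_s$. So Theorem~\ref{thm:main} also applies to Boltzmann machines with exchangeable visible units.

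An arbitrary analytic family of positive priors, such as a Bayesian network with colliders, is covered after generic fields $x$ are applied to it. We make no claim about the slice $x=0$.

The words ``almost every'' cannot be removed from Theorem~\ref{thm:main}. Fix any $A$ and any $y$ that gives $k=|A|$ distinct biases in $(0,1)$. By linear algebra, two distinct positive priors $w,w'$ share the moments $\mu_0,\dots,\mu_{k-2}$. The structure $w^0(J)=(1-J)w+Jw'$, with $J$ in a neighborhood of $[0,1]$, contains both and has $r\le b+1$. Yet $k$ may be exponential in $b$.

\section{Analysis}\label{sec:analysis}

This section supplies the lemmas used for Theorem~\ref{thm:stable}, in the notation of that theorem. We use repeatedly that a matrix of order $O(r)$ with moderate entries and an appreciable $j\times j$ minor has an appreciable $j$th singular value.

\subsection{Small values of analytic functions}

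\begin{lemma}\label{lem:small}
There are absolute constants $c,C>0$ such that the following holds. Let $h$ be holomorphic with $|h|\le1$ on $\Ball(\theta_0,\rho)\subset\C^n$, where $\theta_0$ is real. Let $\gamma$ be the maximum of $|h|$ on the real ball $\mathsf B$ of radius $\rho/16$ about $\theta_0$.
\begin{enumerate}
\item[(a)] We have $|h|\le\gamma^c$ on $\Ball(\theta_0,\rho/64)$.
\item[(b)] For $0<\lambda<1/2$, the fraction of $\mathsf B$ on which $|h|<(\gamma/2)^{C(n+\log(1/\lambda))}$ is at most $\lambda$.
\end{enumerate}
\emph{Proof in Appendix~\ref{app:proofs}.}
\end{lemma}

\begin{corollary}\label{cor:delta}
A Boolean structure has a certificate $\Delta$ such that $|\Delta|$ is appreciable on all but an $\eta/3$ fraction of $Q$.
\end{corollary}

\begin{proof}
Use the basis of $E$ formed by multiplying $w$ by each of the $r$ features. By Lemma~\ref{lem:nondeg} there is a nonzero certificate $\Delta$. It is an integer polynomial in the numbers $e^{\theta_i}$, with moderate coefficients and total degree at most some $d=\poly(r)$. It is nonzero at some point of the grid $\{1,1+1/d,\dots,2\}^n$, and there $|\Delta|\ge d^{-d}$. The corresponding $\theta$ lies in $Q$.

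On $\Ball(0,16B\sqrt n)$ the function $\Delta$ is moderate, and $Q$ is an appreciable fraction of the real ball of radius $B\sqrt n$. Rescale $\Delta$ and apply Lemma~\ref{lem:small}(b).
\end{proof}

Each factor of $\Delta$ is moderate near $Q$. So wherever $|\Delta|\ge\tau/2$, every minor chosen in the certificate is appreciable. In particular, $dF$ has a moderate inverse there.

\subsection{Nearly singular competitors}

\begin{lemma}\label{lem:sard}
For $0<\kappa<1$, consider the set of $\theta\in G$ for which some $\theta'\in Q$ has $\sigma_{\min}(dF'(\theta'))\le\kappa$ and $\|F'(\theta')-F(\theta)\|\le\kappa^2$. This set has volume $O_*(\kappa)$.
\end{lemma}

\begin{proof}
Cover $Q$ by $O_*(\kappa^{-n})$ subcubes of side at most $\kappa$. Suppose a subcube contains a point with $\sigma_{\min}(dF')\le\kappa$. By Taylor's theorem, the $\kappa^2$-neighborhood of its image lies in a box with $n-1$ sides $O_*(\kappa)$ and one side $O_*(\kappa^2)$. The union of these boxes has volume $O_*(\kappa)$.

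The set $G$ is covered by a moderate number of balls on each of which $F$ is injective with appreciable Jacobian determinant. So taking the preimage in $G$ multiplies volume by at most a moderate factor.
\end{proof}

\subsection{Approximate coincidence of the moment manifolds}

In this subsection $\theta_0\in G$ and $\rho\le1$ is appreciable. We assume that on $\Ball(\theta_0,\rho)$ we have $|\Delta|\ge\tau/2$ and a holomorphic map $g=(J',x',y')$, real at real points and with values within distance $1$ of $Q$, such that
\begin{equation}\label{eq:hyp}
F'\circ g=F,\qquad\|\Phi'\circ g-\Phi\|\le\gamma.
\end{equation}
Here $\gamma$ is at most a sufficiently small appreciable number. We first prove an approximate form of~\eqref{eq:rigid}.

\begin{lemma}\label{lem:approx}
On $\Ball(\theta_0,\rho/2)$, the matrices
\[
\frac{\partial J'}{\partial x},\qquad\frac{\partial y'}{\partial x},\qquad
\frac{\partial x'}{\partial x}-\frac{\partial y'}{\partial y}
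\]
are $O_*(\gamma)$, and $\partial x'/\partial x$ has a moderate inverse.
\end{lemma}

\begin{proof}
Fix $\theta$ in the ball. By Cauchy's estimates, the first two derivatives of $g$ are moderate, and those of $\Phi'\circ g-\Phi$ are $O_*(\gamma)$. Also $(dg)^{-1}=(dF)^{-1}dF'$ is moderate.

The identities of Section~\ref{sec:manifold} remain valid at complex parameters, with all pairings bilinear. Identify $W$ with the kernel of the map
\[
(\sigma,\sigma^+)\mapsto d\Phi\,\sigma^+-s\,d\Phi\,\sigma
\]
on $\C^n\times\C^n$. Under this identification $V$ consists of the pairs $((0,\xi,0),(0,0,\xi))$. By condition 2 of Definition~\ref{def:nondeg}, the map is onto and has a moderate right inverse.

For $\xi\in\C^b$, put $\sigma_\xi=(dg)^{-1}(0,\xi,0)$ and $\sigma^+_\xi=(dg)^{-1}(0,0,\xi)$. By~\eqref{eq:shift} for $\cS'$,
\[
d\Phi\,\sigma^+_\xi-s\,d\Phi\,\sigma_\xi=O_*(\gamma\|\xi\|).
\]
So orthogonal projection onto $W$ moves $(\sigma_\xi,\sigma^+_\xi)$ by $O_*(\gamma\|\xi\|)$. The projections form a $b$-dimensional subspace $\widehat V\subseteq W$.

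Let $p$ be one of the normals $p_z$. Since $p$ annihilates the image of $d\Phi$, we have $\ip p{d\Phi'(\cdot)}=O_*(\gamma)$. The chain rule then gives, for unit vectors $\sigma$ and $\varsigma$,
\[
\ip p{d^2\Phi(\sigma,\varsigma)}=\ip p{d^2\Phi'(dg\,\sigma,dg\,\varsigma)}+O_*(\gamma).
\]
The expression $d^2\Phi'((0,\xi,0),(0,0,\xi'))$ is symmetric in $\xi$ and $\xi'$. Hence the restriction of $\omega_p$ to $\widehat V$ has norm $O_*(\gamma)$.

We claim that every unit vector of $V$ is within $O_*(\gamma)$ of $\widehat V$. If $b=2$, then $V=W=\widehat V$. Let $b\ge3$. The matrix~\eqref{eq:block} has a minor of order $2b-4$ equal, up to sign, to the square of the chosen minor of $\Lambda_p$. So $\omega_p$ has $2b-4$ appreciable singular values. A subspace of $W$ of dimension $b+1$ has codimension $b-3$. By interlacing, the restriction of $\omega_p$ to it has norm at least the $(2b-5)$th singular value of $\omega_p$, which is appreciable.

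Now let $v$ be a unit vector in the radical of $\omega_p$, at distance $\beta>0$ from $\widehat V$. The restriction of $\omega_p$ to $\widehat V+\C v$ has norm $O_*(\gamma/\beta)$. Therefore $\beta=O_*(\gamma)$. By condition 4, every unit vector of $V$ is a combination, with moderate coefficients, of $b$ such vectors $v$. This proves the claim.

Thus for each unit $\xi$ there is a $\xi'$ such that $(0,\xi,0)=\sigma_{\xi'}+O_*(\gamma)$ and $(0,0,\xi)=\sigma^+_{\xi'}+O_*(\gamma)$. Applying $dg$ gives
\[
dg(0,\xi,0)=(0,\xi',0)+O_*(\gamma),\qquad dg(0,0,\xi)=(0,0,\xi')+O_*(\gamma).
\]
The three estimates follow. Since $(dg)^{-1}$ is moderate, $\|\xi'\|$ is appreciable, which gives the last assertion.
\end{proof}

\subsection{Recovering the relabeling}

\begin{lemma}\label{lem:round}
Under the assumptions of the previous subsection, there is an isomorphism $\pi$ such that $g(\theta)=\theta^\pi+O_*(\sqrt\gamma)$ for all real $\theta\in\Ball(\theta_0,\rho/8)$.
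\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx} and Cauchy's estimates, on $\Ball(\theta_0,\rho/4)$ we have
\[
\partial_{x_i}\partial_{x_j}x'=\partial_{x_i}\partial_{y_j}y'+O_*(\gamma)
=\partial_{y_j}\partial_{x_i}y'+O_*(\gamma)=O_*(\gamma).
\]
Fix a real $\theta\in\Ball(\theta_0,\rho/8)$, and let $M=\partial x'/\partial x$ at $\theta$. This is a real matrix. For complex $\xi$ with $\|\xi\|\le\rho/8$,
\[
g(\theta+(0,\xi,0))=g(\theta)+(0,M\xi,0)+O_*(\gamma).
\]
Let $w',\alpha'$ be the weights and biases of $g(\theta)$. Since $g$ preserves $\mu_0$ and $\mu_1$,
\[
\sum_{u\in A}w_u\alpha_u^s\,e^{\ip u\xi}=\sum_{u\in A'}w'_u(\alpha'_u)^s\,e^{\ip{M^{\mathsf T}u}\xi}+O_*(\gamma)\qquad(s=0,1).
\]
Differentiate at $\xi=0$, again using Cauchy's estimates. For every polynomial $P$ of degree at most $\max(4,b)$ with moderate coefficients, we obtain
\begin{equation}\label{eq:test}
\sum_{u\in A}w_u\alpha_u^s\,P(u)=\sum_{u\in A'}w'_u(\alpha'_u)^s\,P(M^{\mathsf T}u)+O_*(\gamma)\qquad(s=0,1).
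\end{equation}
All weights and biases here are both moderate and appreciable.

First take $s=0$ and $P(u)=\sum_iu_i^2(1-u_i)^2$. The left side of~\eqref{eq:test} is zero and the terms on the right are nonnegative. So each $M^{\mathsf T}u$ is within $O_*(\sqrt\gamma)$ of a point $\pi(u)\in\{0,1\}^b$. The map $\pi$ is injective because $M^{-1}$ is moderate.

Next take $P$ to be the multilinear indicator of each point of $\{0,1\}^b$ in turn. This shows that $\pi(A')=A$, and that
\begin{equation}\label{eq:match}
\log w'_u=\log w_{\pi(u)}+O_*(\sqrt\gamma),\qquad\log\alpha'_u=\log\alpha_{\pi(u)}+O_*(\sqrt\gamma).
\end{equation}
Since $M$ is continuous, $\pi$ is the same for all real $\theta$ in the ball.

It remains to show that $\pi$ is an isomorphism. Let $\chi\in\{0,1\}^A$ be one of the $r$ features spanning $L$. Compare~\eqref{eq:match} at $\theta_0$ and at the point where the coefficient of $\chi$ in $\log w$ is increased by $\rho/16$. This shows that $\chi\circ\pi$ is within $O_*(\sqrt\gamma)$ of $L'$. The squared distance from a Boolean vector to $L'$ is a ratio of two integer Gram determinants, and the denominator is moderate. So the distance is either zero or appreciable, and therefore $\chi\circ\pi\in L'$. The same argument applies to $L_0$ and $L'_0$. The dimensions agree, so $\pi$ is an isomorphism.

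Finally, the feature matrix of $\cS'$ has a moderate left inverse, since its Gram determinant is a positive integer. So~\eqref{eq:match} gives $g(\theta)=\theta^\pi+O_*(\sqrt\gamma)$.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $d=r+b-1\ge r+1$. By the Borsuk--Ulam theorem, two antipodal points of the sphere share the moments $\mu_1,\dots,\mu_{d-1}$.

Let $f$ be a function of the $m$ tosses with $|f|\le1$, and let $P(\alpha)$ be its expectation under a coin of bias $\alpha$. Put $\alpha=\cos^2(t/2)$. For complex $t$ we have $|\alpha|+|1-\alpha|=\cosh(\operatorname{Im}t)$, so $|P(\alpha)|\le e^{m(\operatorname{Im}t)^2/2}$. Write $P(\alpha)=\sum_{j\le m}c_j\cos jt$. Moving the Fourier integral to the line $\operatorname{Im}t=j/m$ gives $|c_j|\le2e^{-j^2/2m}$.

The terms with $j<d$ form a polynomial of degree below $d$ in $\alpha$, so they have equal expectations under the two sources. The total variation distance is therefore at most $2m\,e^{-d^2/2m}\le2m\,e^{-r/4}$.
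\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Normalize so that $\theta_0=0$ and $\rho=1$. If $\gamma=0$ then $h\equiv0$, so assume $\gamma>0$.

(a) Write a point of $\Ball(0,1/64)$ as $a+it_0e$, where $a,e$ are real, $\|e\|=1$, and $\|a\|,t_0\in[0,1/64]$. On the upper half of the disc $|t|\le1/32$, the function $h(a+te)$ is bounded by $1$. On the real diameter it is bounded by $\gamma$. The harmonic measure of the diameter at $it_0$ is at least an absolute constant $c$. The claim follows because $\log|h|$ is subharmonic.

(b) Let $a\in\mathsf B$ attain $\gamma$. For each real unit vector $e$, apply Theorem~\ref{thm:cartan} to $h(a+te)/h(a)$ with $R=1/8$. It gives
\[
|h(a+te)|\ge\gamma^{\,3+\log(5/\beta)}
\]
for all $t\in[0,1/8]$ outside a set of length at most $\beta$. These segments cover $\mathsf B$. In polar coordinates about $a$, the excluded points occupy an $O(n2^n\beta)$ fraction of $\mathsf B$. Take $\beta$ to be a small constant times $\lambda/(n2^n)$.
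\end{proof}

\section{Useful Theorems}

\begin{theorem}[Inverse function theorem]\label{thm:ift}
Let $f:\Ball(a,\rho)\to\C^n$ be holomorphic, with $\sigma_{\min}(df(a))\ge\kappa$ and $\|df-df(a)\|\le\kappa/2$ throughout. Then $\|f(z)-f(z')\|\ge\frac\kappa2\|z-z'\|$ on the ball. For $\rho'\le\rho$, the image of $\Ball(a,\rho')$ contains $\Ball(f(a),\kappa\rho'/2)$.
\end{theorem}

\begin{theorem}[Cartan's minimum modulus theorem; {\cite[Ch.~I, Thm.~11]{Levin}}]\label{thm:cartan}
Let $f$ be holomorphic on $|t|\le6R$, with $f(0)=1$ and $|f|\le H$. Let $0<\beta\le1$. Then, outside a family of discs whose radii sum to at most $4\beta R$,
\[
\log|f(t)|\ge-\big(2+\log(5/\beta)\big)\log H\qquad\text{for }|t|\le R.
\]
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{AMR} E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
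\bibitem{Blischke} W.~R. Blischke. Estimating the parameters of mixtures of binomial distributions. \emph{J. Amer. Statist. Assoc.} 59, 1964.
\bibitem{Bolsinov} A.~V. Bolsinov. Compatible Poisson brackets on Lie algebras and completeness of families of functions in involution. \emph{Math. USSR-Izv.} 38, 1992.
\bibitem{CC} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem{CMS} M.~A. Cueto, J.~Morton and B.~Sturmfels. Geometry of the restricted Boltzmann machine. \emph{Contemp. Math.} 516, 2010.
\bibitem{FL} Z.~Fan and J.~Li. Efficient algorithms for sparse moment problems without separation. arXiv:2207.13008.
\bibitem{GZ} I.~M. Gelfand and I.~Zakharevich. Webs, Veronese curves, and bihamiltonian systems. \emph{J. Funct. Anal.} 99, 1991.
\bibitem{GJMRS} S.~L. Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani and L.~J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
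\bibitem{GKMSS} S.~L. Gordon, M.~Kant, E.~Ma, L.~J. Schulman and A.~Staicu. Identifiability of product of experts models. arXiv:2310.09397.
\bibitem{GMRS} S.~L. Gordon, B.~Mazaheri, Y.~Rabani and L.~J. Schulman. The sparse Hausdorff moment problem, with application to topic models. arXiv:2007.08101.
\bibitem{Levin} B.~Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, 1964.
\bibitem{MM} G.~Mont\'ufar and J.~Morton. Dimension of marginals of Kronecker product models. \emph{SIAM J. Appl. Algebra Geom.} 1, 2017.
\bibitem{OV} A.~Oneto and N.~Vannieuwenhoven. Hadamard--Hitchcock decompositions: identifiability and computation. Preprint, 2023.
\bibitem{RSS} Y.~Rabani, L.~J. Schulman and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.
\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
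\bibitem{Takens} F.~Takens. Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.} 898, 1981.
\bibitem{Yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}

\end{document}
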